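# ANTITHETIC COUPLING OF TWO GIBBS SAMPLER CHAINS WITHOUT ATTRACTIVITY OR MONOTONICITY

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

## SUMMARY

Frigessi, Gåsemyr & Rue proved that two antithetic Gibbs samplers of length $T$ estimate $\mathrm E f(X)$ at least as precisely as one sampler of length $2T$, provided the target $\pi$ is attractive and $f$ is monotone. We construct a coupling of two stationary Gibbs samplers that needs neither assumption. For the random scan, the same inequality holds for every strictly positive $\pi$, every square integrable $f$ and every $T$. For both the random and the raster scan, the ratio of the two variances tends to zero whenever the single chain has variance $O(1/T)$. The coupling does not depend on $f$ or $T$. It takes about twice as many Gibbs updates as the single chain in general, and the same number on finite state spaces. A simpler version never needs extra updates, keeps the original guarantee, and also has a vanishing ratio. For non-degenerate sums of local functions in high temperature Ising models, we obtain a rate that is free of the number of sites. We also show that the original coupling can nearly double the variance for a monotone $f$ when $\pi$ is not attractive.

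KEYWORDS: Antithetic variates; Cross-autocovariances; Gibbs sampler; Martingale approximation; Non-Markovian coupling; Variance reduction.

## 1 INTRODUCTION

The Gibbs sampler estimates the mean of a function $f$ under a density $\pi$ by an average along a Markov chain. If two such chains $X^t$ and $Y^t$ are run, their joint law can be chosen freely without changing either of them. The aim of antithetic coupling is to choose it so that

$$\hat{\hat f}=\frac1{2T}\sum_{t=1}^T\big(f(X^t)+f(Y^t)\big)\qquad\text{improves on}\qquad \hat f=\frac1{2T}\sum_{t=1}^{2T}f(X^t).$$

Frigessi, Gåsemyr & Rue (2000), FGR below, drive one chain by uniform numbers $U^t$ and the other by $1-U^t$. Their Theorem 1 states that, for independent starts from $\pi$,

$$\operatorname{Var}(\hat{\hat f})\le \operatorname{Var}(\hat f)\tag{1}$$

if $\pi$ is attractive and $f$ is non-decreasing. They leave the non-attractive case open.

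The closest later result is Theorem 1 of Craiu & Meng (2005). It allows $k$ chains, but still requires monotone updates and monotone $f$. For arbitrary $f$, Latin hypercube inputs guarantee only a loss of at most $k/(k-1)$ against independent chains (Owen, 1997). Farell (2026) has the same factor for centred Langevin noise. For two chains this is the trivial factor two.

All these couplings act one step at a time. We instead cut the random input of each chain into segments, and arrange that patterns which occur too often in one input occur too rarely in the other. Each input remains exactly i.i.d.

Section 2 gives the construction. Section 3 contains the main theorem. For the random scan it proves (1) for all positive $\pi$, all $f\in L^2(\pi)$ and all $T$. It also shows that $\operatorname{Var}(\hat{\hat f})/\operatorname{Var}(\hat f)\to0$ as soon as $\operatorname{Var}(\hat f)=O(1/T)$. Section 4 treats a simpler version for attractive targets and Ising models. Section 5 shows that (1) can fail for the FGR coupling, and that no step by step coupling of a fixed number of chains has a vanishing ratio in general. Cost is discussed in Section 6 and related work in Section 7. All proofs are in the Appendix.

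## 2 THE NEW ALGORITHM

Let $\Omega=S^n$, where $S$ is an interval of $\mathbb R$ or a subset of $\mathbb Z$. Throughout, $\pi$ is a strictly positive density on $\Omega$ whose full conditional densities $p_i(\cdot\mid x_{-i})$ are defined everywhere. We write a Gibbs sampler as

$$X^t=\Phi(X^{t-1},I^t,U^t),$$

where the $U^t$ are i.i.d. uniform on $(0,1)$ and the *update rule* $\Phi$ redraws component $I^t$ from its full conditional. The sites $I^t$ are i.i.d. uniform (random scan) or cycle through $1,\dots,n$ (raster scan). A *sweep* consists of $n$ updates. The sites and uniform numbers of sweep $k$ form its *input* $\xi_k$, and the $\xi_k$ are i.i.d. under both scans.

### 2.1 Update rules

**DEFINITION 1** *Start two chains $X,X'$ independently from $\pi$ and give them the same input. The rule is* forgetful *if $X^{kn}-X'^{kn}\to0$ in probability, and* coalescing *if $\mathrm P(X^{kn}\ne X'^{kn})\to0$.*

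FGR use *inversion* of the conditional distribution function. The target is *attractive* if $\pi(X_i\le a\mid x_{-i})$ is non-increasing in $x_{-i}$ for all $i$ and $a$. Inversion is then non-decreasing in the state and in $U^t$.

We also use the *splitting rule*, which is the usual maximal coupling with a fixed positive density $\rho$ on $S$ (Lindvall, 1992). Distribute the binary digits of $U^t$ over independent uniform numbers, and use these to draw $\zeta\sim\rho$ and a uniform $W$. Let $p$ be the full conditional. The new value is $\zeta$ if $W\le p(\zeta)/\rho(\zeta)$. Otherwise it is drawn from the density proportional to $(p-\rho)^+$. The result has density $\min(p,\rho)+(p-\rho)^+=p$.

A *reset set* is a set of sweep inputs, of positive probability, each of which sends all states to a single state. A rule with a reset set is coalescing.

**LEMMA 1** *The splitting rule is coalescing for every $\pi$. Inversion is forgetful if $\pi$ is attractive. A reset set exists for inversion if $S$ is finite, and for splitting if all full conditionals are bounded below by $\eta\rho$ for some $\eta>0$.*

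### 2.2 Mirrored arrays

Fix integers $L,q,M$. A *row* is the input of $L$ sweeps. It consists of a *scan word*, which lists the sites, and $nL$ uniform numbers. List the first $q$ binary digits of these numbers in a fixed order as signs $\varepsilon_1,\dots,\varepsilon_{nLq}$, with $+1$ for the digit one.

Choose sets $C_\ell\subset\{1,\dots,\ell-1\}$. The *label* $w_\ell$ of a row at level $\ell$ is its scan word together with $(\varepsilon_a)_{a\in C_\ell}$. The labels are *complete* if $C_\ell=\{1,\dots,\ell-1\}$ for all $\ell$. Let $K$ be the largest number of possible labels at one level.

A *mirrored pair* of arrays $(A_1,\dots,A_M)$ and $(A'_1,\dots,A'_M)$ is generated as follows.

1. Draw the $2M$ scan words independently.
2. For $\ell=1,\dots,nLq$ and each label, match the $j$th row with that label in the first array to the $j$th such row in the second, as long as both exist. Each match receives a fresh fair sign as $\varepsilon_\ell$ in the first array, and the opposite sign in the second. Each unmatched row receives a fresh sign of its own.
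3. Draw all remaining digits independently. Shuffle the rows of the two arrays by two independent uniform permutations.

**LEMMA 2**

*(a) Each array consists of $M$ independent rows of ordinary input.*

*(b) Take finitely many independent mirrored pairs. Let $G$ be a bounded function of the first arrays and $G'$ one of the second arrays, both non-decreasing in the uniform numbers. Given all scan words and permutations, $\operatorname{Cov}(G,G')\le0$.*

*(c) For complete labels and any square integrable $h_1,\dots,h_M$,*
$$\operatorname{Cov}\Big(\sum_jh_j(A_j),\sum_jh_j(A_j')\Big)\le0 .$$

*(d) If $h=\sum_\ell c_\ell(w_\ell)\varepsilon_\ell$ for some functions $c_\ell$, then*
$$\mathrm E\Big(\sum_j\big(h(A_j)+h(A'_j)\big)\Big)^2\le2\sqrt{KM}\;\mathrm Eh(A_1)^2 .$$

Independent arrays would give $2M$ in place of $2\sqrt{KM}$.

### 2.3 The two chains

Draw $X^0$ and $Y^0$ independently from $\pi$. Time is divided into stages $r=1,2,\dots$. Stage $r$ uses independent mirrored pairs with complete labels and

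$$L=q=r,\qquad M=M_r=r^2(n2^r)^{nr},\qquad\text{so that } K\le M_r/r^2. \tag{2}$$

Each row serves one *block*, made of $r$ sweeps followed by a *tail* of $\lceil\sqrt r\rceil$ sweeps. One array thus spans $a_r=M_r(r+\lceil\sqrt r\rceil)$ sweeps. Stage $r$ consists of $a_{r+1}$ arrays. At least $a_{r-1}a_r$ sweeps precede stage $r\ge2$, so the array in progress is a vanishing fraction of the elapsed time.

In block $b$, the chain $X$ has its row $A_b$ from the first array, a spare row $A_b^*$, and an input $\tau_b$ for the tail. Spare rows and tails are drawn independently of everything else. The chain is driven by $(A_b,\tau_b)$ if the row is *accepted*, and by $(A^*_b,\tau_b)$ otherwise. There are three versions.

- **Direct.** Always accept.
- **Pilot check.** Run both inputs from the current state, and accept if they lead to the same state at the end of the block.
- **Reset check.** Given a reset set, accept if the input of some sweep of $\tau_b$ belongs to it.

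The chain $Y$ does the same with the rows $A_b'$ and its own spare rows and tails.

**LEMMA 3** *In all three versions the inputs actually used by $X$ are i.i.d. ordinary inputs, independent of $X^0$. The same holds for $Y$. Hence both chains are Gibbs samplers started from $\pi$, and $\hat{\hat f}$ is unbiased.*

## 3 COMPARING VARIANCES FOR GENERAL TARGET DENSITIES

Assume that $\gamma_0=\operatorname{Var}_\pi f$ is finite and positive, and put $\beta(s,t)=\operatorname{Cov}(f(X^s),f(Y^t))$.

**THEOREM 1** *Let $\pi$ be any strictly positive target. Use the pilot check with a coalescing rule, such as splitting, or use the reset check. The following hold for every non-constant $f\in L^2(\pi)$.*

*(i) For both scans and every $T$, the matrix $(\beta(s,t))_{1\le s,t\le T}$ is negative semidefinite. In particular $\hat{\hat f}$ never has larger variance than the average over two independent chains.*

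*(ii) For the random scan, $\operatorname{Var}(\hat{\hat f})\le\operatorname{Var}(\hat f)$ for every $T$. For the raster scan this holds if $\pi$ is attractive, $f$ is non-decreasing and $n$ divides $T$.*

*(iii) For both scans, if $\operatorname{Var}(\hat f)=O(1/T)$, then*
$$\operatorname{Var}(\hat{\hat f})/\operatorname{Var}(\hat f)\to0\qquad\text{as }T\to\infty .$$

We compare raster scans after whole sweeps because their autocovariances depend on the position within the sweep.

Parts (i) and (ii) alone would be met by independent chains. The content of the theorem is that one coupling satisfies them together with (iii), for all $f$ at once. No smoothness of $f$ and no mixing rate are assumed.

The checks make the states at the ends of the blocks independent of the arrays. A sum along the path then becomes an additive function of the rows, and Lemma 2(c) replaces the monotonicity argument of FGR.

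## 4 COMPARING VARIANCES FOR ATTRACTIVE DENSITIES AND ISING MODELS

Under the assumptions of FGR no check is needed, so their conclusion can be strengthened with their update rule and their number of updates.

**THEOREM 2** *Use the direct version, with either scan.*

*(i) Suppose $\pi$ is attractive, the rule is inversion, and $f\in L^2(\pi)$ is non-decreasing. Then $\beta(s,t)\le0$ for all $s,t$, and (1) holds for every $T$ (divisible by $n$ for the raster scan). This remains true for any array sizes, labels and tail lengths.*

*(ii) Suppose the rule is forgetful, as inversion is for attractive $\pi$ and splitting is for all $\pi$. With the stages of Section 2.3, $\operatorname{Var}(\hat{\hat f})/\operatorname{Var}(\hat f)\to0$ for every non-constant $f\in L^2(\pi)$ with $\operatorname{Var}(\hat f)=O(1/T)$.*

The arrays in (2) grow very quickly with $n$. When dependence is local, shorter labels remove this defect. Let $\Lambda\subset\mathbb Z^d$ have $n$ sites, and consider the nearest neighbour Ising model

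$$\pi(x)\propto\exp\Big(\sum_{i\sim j}J_{ij}x_ix_j+\sum_ib_ix_i\Big),\qquad x\in\{-1,1\}^\Lambda .$$

The fields $b_i$ and the signs of the $J_{ij}$ are arbitrary. We assume the Dobrushin-type condition $\sum_j\tanh|J_{ij}|\le\alpha$ for all $i$, where $0<\alpha<1$. The sampler uses inversion and a raster scan that visits the even sites first.

**THEOREM 3** *Let $T=Nn$. There is a choice of arrays and labels for the direct version, depending only on $\Lambda$ and $N$, with the following property. Let $f=\sum_if_i$, where $|f_i|\le1$ and $f_i$ depends only on site $i$ and its neighbours, and suppose $\gamma_0\ge\kappa n$ with $\kappa>0$. Then*

$$\frac{\operatorname{Var}(\hat{\hat f})}{\operatorname{Var}(\hat f)}\le C\exp\big(-c(\log N)^{1/(d+2)}\big),$$

*where $C,c>0$ depend only on $d,\alpha,\kappa$.*

Thus the number of sweeps needed for a prescribed gain does not grow with the lattice. The $O(T^{-2})$ variance that FGR obtain for the Ising model is a faster rate, but it requires zero field and linear $f$.

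## 5 LIMITS OF STEP BY STEP COUPLINGS

Say that $k$ chains are coupled *step by step* if, given the past of all of them, each makes an ordinary Gibbs transition. This includes the FGR coupling and the forward couplings of Craiu & Meng (2005).

**THEOREM 4**

*(i) Let $\pi$ be the standard bivariate normal density with correlation $-\varrho$, and let $f(x)=x_1^++x_2^+$. Use the FGR coupling with a random scan. Then $\lim_T\operatorname{Var}(\hat{\hat f})/\operatorname{Var}(\hat f)$ tends to $2$ as $\varrho\uparrow1$, and $\lim_t\beta(t,t)>0$ for $\varrho$ near $1$.*

*(ii) Let $n=1$, $S=\{0,1\}$, $\pi(1)=p<1/k$ and $f(x)=x$. For any step by step coupling of $k$ chains and any $T$, the variance of the pooled average is at least $(1-kp)/(1-p)$ times that of one chain of length $kT$.*

The function in (i) is non-decreasing. This gives a negative answer to the question in Section 6 of FGR, whether the cross-covariance at lag zero is non-positive for general $\pi$. By (ii), no step by step coupling of a fixed number of chains satisfies Theorem 1(iii), even for attractive $\pi$ and monotone $f$.

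## 6 PRACTICAL IMPLEMENTATION

The direct version and the reset check use exactly $2T$ Gibbs updates. The reset sets of Lemma 1 are explicit once a lower bound on the full conditionals is known. On finite state spaces, Theorem 1 is therefore a comparison at an equal number of updates.

The pilot check runs each block twice and uses $(4+o(1))T$ updates. For this version, (1) compares equal sample sizes but not equal costs. Theorem 1(iii) remains true at equal cost, by Lemma 4(a) in the Appendix.

Splitting requires the normalized conditional density. Its second branch can be run by rejection from $p$. If that branch has probability $\theta>0$, it takes $1/\theta$ proposals on average, which is one proposal per update overall.

The arrays do not involve $\pi$. With complete labels it suffices to record how many rows carry each label, and step 2 takes two binomial draws per label. Under (2) this is fewer than four draws per row. The schedule (2) was chosen for the proof, and the convergence in Theorem 1(iii) may be very slow. We have made no numerical experiments.

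## 7 CONCLUSIONS

With a suitable coupling, attractivity and monotonicity are not needed for antithetic variance reduction, and two exact Gibbs samplers can cancel the whole $1/T$ term of the variance.

Several ingredients have precedents. Reflecting statistics of a whole sample goes back to Cheng (1982); see also Wu, Goodman & Ermon (2019). Coupling counts down a binary tree is the scheme of Komlós, Major & Tusnády (1975). Grouping similar paths before assigning random numbers is the principle of Array-RQMC (L'Ecuyer, Lécot & Tuffin, 2008), and Liao (1998) feeds shuffled rows to a Gibbs sampler. Resetting blocks appear in read-once coupling from the past (Wilson, 2000). The first two steps of Lemma 5 adapt the method of Kipnis & Varadhan (1986) and Varadhan (1995). The sector property of products of projections is known from Delyon & Delyon (1999).

Nüsken & Pavliotis (2018) optimize over Markovian couplings, which act step by step. Rates better than the Monte Carlo rate are known under further assumptions for quasi-Monte Carlo inputs (Chen, 2011), herded Gibbs sampling (Bornn et al., 2013) and self-avoiding walks (Ding & Anantharam, 2026). Those methods change the law of the chain.

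We have not proved (1) for all $T$ at an equal number of updates for arbitrary continuous targets. Nor have we proved it for all $T$ for general raster scans, where the comparison at finite $T$ is with two independent chains.

## A PROOFS

We centre $f$ and put $F_T=F_T(X)=\sum_{t=1}^Tf(X^t)$. Unmarked norms are $L^2$ norms. Let $P_i=\mathrm E_\pi(\cdot\mid X_{-i})$, an orthogonal projection in $L^2(\pi)$. The chain $Z_k=X^{kn}$ has kernel $Q=P_1\cdots P_n$ or $Q=(n^{-1}\sum_iP_i)^n$.

In both cases $Q$ has a component with positive density, so it is $\pi$-irreducible and aperiodic. Hence (Tierney, 1994, Theorem 1)

$$\|Q^k(x,\cdot)-\pi\|_{TV}\to0\qquad\text{for $\pi$-almost every }x.\tag{3}$$

We also use *association*: two bounded non-decreasing functions of independent real variables have non-negative covariance (Esary, Proschan & Walkup, 1967).

### A.1 Proofs of Lemmas 1 to 3

**PROOF OF LEMMA 1** *Splitting.* Consider a sweep that visits $1,\dots,n$ in order, with candidates $\zeta=(\zeta_1,\dots,\zeta_n)$. Put

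$$a(x,\zeta)=\min_i\frac{p_i(\zeta_i\mid\zeta_1,\dots,\zeta_{i-1},x_{i+1},\dots,x_n)}{\rho(\zeta_i)}>0 .$$

The sets $\Omega_\eta=\{x:\mathrm P(a(x,\zeta)\ge\eta)\ge3/4\}$ increase to $\Omega$ as $\eta\downarrow0$. Given $\delta>0$, choose $\eta\le1$ with $\pi(\Omega_\eta)\ge1-\delta$.

Two chains in $\Omega_\eta$ both move to $\zeta$ in the next sweep with probability at least $c=\frac12(\eta/n)^n$, and chains that have met stay together. So the probability $u_k$ that they differ after $k$ sweeps is non-increasing and satisfies $u_{k+1}\le u_k-c(u_k-2\delta)$. Thus $\lim u_k\le2\delta$ for every $\delta$.

*Attractive targets.* Start a third chain at the componentwise maximum $Z_0''=Z_0\vee Z_0'$, with the same input. It stays above the other two. The law of $Z_0''$ is absolutely continuous with respect to $\pi$, so (3) gives

$$\mathrm E|\arctan Z''_{k,i}-\arctan Z_{k,i}|=\mathrm E\arctan Z''_{k,i}-\mathrm E\arctan Z_{k,i}\to0 .$$

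The same holds for $Z'$. Since $Z_k$ and $Z_k'$ have the fixed law $\pi$, it follows that $Z_k-Z_k'\to0$ in probability.

*Reset sets.* For finite $S$, let $\eta>0$ be a lower bound on all conditional probabilities. Take the sweeps that visit every site and have all $U^t\le\eta$. For splitting, take those that visit every site and have all $W\le\eta$. ∎

**PROOF OF LEMMA 2** Number the rows as before the shuffle. Let $\mathcal H_\ell$ be generated by the scan words and the signs up to level $\ell$ in both arrays. Given $\mathcal H_{\ell-1}$, the $M$ new signs of either array are independent and fair. This proves (a).

(b) Fix the scan words and permutations, and expose the levels of all the pairs one after another. Averaging $G$ and $G'$ over the remaining digits does not change their covariance.

Now $\mathrm E(G\mid\mathcal H_\ell)$ is the average of $G$ over the later signs of the first arrays, so it is non-decreasing in their signs at level $\ell$. The same holds for $G'$ and the second arrays. Given $\mathcal H_{\ell-1}$, consider the new signs of the first array and the negatives of the new unmatched signs of the second. These variables are independent. In them, $\mathrm E(G\mid\mathcal H_\ell)$ is non-decreasing and $\mathrm E(G'\mid\mathcal H_\ell)$ is non-increasing. By association the two martingale increments have non-positive covariance. Summing over the levels gives (b).

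(c) The permutations and remaining digits are independent between the arrays, so we may average over them. This replaces all the $h_j$ by a single function $h$ of the scan word $s$ and the signs. With complete labels, the martingale expansion of $h$ reads

$$h=c_0(s)+\sum_\ell c_\ell(w_\ell)\varepsilon_\ell .\tag{4}$$

The sums of $c_0$ over the two arrays are independent and $\mathcal H_0$-measurable. The sums of the terms at level $\ell$ are martingale differences for $(\mathcal H_\ell)$. Let $\nu_{\ell w}$ and $\nu'_{\ell w}$ count the rows with label $w$ at level $\ell$ in the two arrays. Only matched rows contribute to the covariance, which therefore equals

$$-\sum_{\ell,w}c_\ell(w)^2\,\mathrm E\min(\nu_{\ell w},\nu'_{\ell w})\le0 .$$

(d) At each level the matched rows cancel, so the left side equals $\sum_{\ell,w}c_\ell(w)^2\,\mathrm E|\nu_{\ell w}-\nu'_{\ell w}|$. The $K_\ell\le K$ labels at level $\ell$ are equally likely. By (a) both counts are binomial $(M,1/K_\ell)$, whence $\mathrm E|\nu_{\ell w}-\nu'_{\ell w}|\le2\sqrt{M/K_\ell}$. Since $\mathrm Eh^2=\sum_{\ell,w}c_\ell(w)^2/K_\ell$, the bound follows. ∎

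**PROOF OF LEMMA 3** Condition on $X^0$ and on the triples $(A_c,A_c^*,\tau_c)$ with $c<b$. This fixes the state at the start of block $b$. By Lemma 2(a), $A_b,A_b^*,\tau_b$ are still independent ordinary inputs.

In each version the acceptance event is unchanged when $A_b$ and $A_b^*$ are exchanged. Exchanging them on this event, and only there, therefore preserves the law of the triple. After that exchange, the last two entries are the input used in block $b$. So this input has the ordinary law given the past. The argument for $Y$ is identical. ∎

### A.2 Three further lemmas

**LEMMA 4** *(a) Let $\omega=\max_i\|f-P_if\|$. For both scans,*

$$\operatorname{Var}F_T\ge\frac{T^2\gamma_0^2}{\gamma_0+(T-1)\omega^2}\ge T\gamma_0 .$$

*(b) In the two cases of Theorem 1(ii), $\operatorname{Cov}(F_T(X),F_T(Y))\le0$ implies (1).*

**PROOF** (a) Given the sites, every $X^t$ has law $\pi$, so it suffices to treat a fixed sequence of sites. Put $g_T=f$ and $g_{t-1}=f+P_{I^t}g_t$, and let $e_t=(I-P_{I^t})g_t$. The martingale decomposition of $F_T$ and summation of the recursion give, respectively,

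$$\operatorname{Var}F_T=\|g_1\|^2+\sum_{t=2}^T\|e_t\|^2,\qquad Tf=g_1+\sum_{t=2}^Te_t .$$

Thus $T\gamma_0=\langle f,g_1\rangle+\sum_{t\ge2}\langle f-P_{I^t}f,e_t\rangle$. The Cauchy–Schwarz inequality gives the first bound, and $\omega^2\le\gamma_0$ gives the second.

(b) The assumption gives $4T^2\operatorname{Var}(\hat{\hat f})\le2\operatorname{Var}F_T$, while $4T^2\operatorname{Var}(\hat f)=\operatorname{Var}F_{2T}$. The two halves of $F_{2T}$ have the same law. It therefore suffices that all autocovariances be non-negative.

For the random scan this holds because $n^{-1}\sum_iP_i$ is a positive semidefinite operator (Liu, Wong & Kong, 1995).

For the raster case it is part of Lemma 1 of FGR, and can be seen as follows. A chain with a fixed start is a non-decreasing function of independent uniforms. By association and (3), bounded non-decreasing functions have non-negative covariance under $\pi$. Each $P_i$ preserves this class of functions. This proves the claim for bounded $f$, and truncation gives the general case. ∎

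**LEMMA 5** *Consider an ordinary Gibbs sampler started from $\pi$, with a forgetful rule, and suppose $\operatorname{Var}F_T=O(T)$. For every $\delta>0$ there are $m$ and a bounded function $\chi$ of the sites and the first $m$ digits of the numbers in $m$ consecutive sweeps, such that $\chi_k=\chi(\xi_{k-m+1},\dots,\xi_k)$ satisfies*

$$\mathrm E(\chi_k\mid\xi_1,\dots,\xi_{k-1})=0,\qquad \mathrm E(\chi_k\mid\text{all sites})=0,$$

$$\limsup_{T\to\infty}T^{-1/2}\Big\|F_T-\sum_{k=m}^{\lfloor T/n\rfloor}\chi_k\Big\|\le4\delta .$$

**PROOF** *Step 1: a sector inequality.* Put $\mathcal E(g)=\langle g,(I-Q)g\rangle=\frac12\|g(Z_1)-g(Z_0)\|^2$. We claim that

$$|\langle\varphi,(I-Q)g\rangle|\le2n\sqrt{\mathcal E(\varphi)\mathcal E(g)} .\tag{5}$$

For the random scan $Q$ is self-adjoint, and (5) follows from Cauchy–Schwarz.

For the raster scan put $g_n=g$, $g_{i-1}=P_ig_i$ and $\Delta_i=(I-P_i)g_i$. Then $(I-Q)g=\sum_i\Delta_i$ and

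$$\sum_i\|\Delta_i\|^2=\|g\|^2-\|Qg\|^2=2\mathcal E(g)-\|g-Qg\|^2\le2\mathcal E(g).$$

As $g_{i-1}$ is in the range of $P_i$, we have $\|(I-P_i)g\|\le\|g-g_{i-1}\|\le\sqrt{2n\mathcal E(g)}$. The same bound holds for $\varphi$. Now apply Cauchy–Schwarz to $\langle\varphi,(I-Q)g\rangle=\sum_i\langle(I-P_i)\varphi,\Delta_i\rangle$.

*Step 2: an approximate Poisson equation.* Put $h(x)=\mathrm E(F_n\mid Z_0=x)$. The difference $F_{Nn}-\sum_{k=0}^{N-1}h(Z_k)$ is a martingale with stationary square integrable increments. Hence, for some $B$,

$$V_N:=\Big\|\sum_{k=0}^{N-1}h(Z_k)\Big\|^2\le BN\qquad\text{for all }N.$$

With $c_k=\langle h,Q^kh\rangle$ and $0<\lambda<1$,

$$c_0+2\sum_{k\ge1}\lambda^kc_k=(1-\lambda)^2\sum_{N\ge1}\lambda^{N-1}V_N\le B .$$

Take $\lambda=1/(1+\epsilon)$. The function $y_\epsilon=\sum_{k\ge0}\lambda^{k+1}Q^kh$ solves $\epsilon y_\epsilon+(I-Q)y_\epsilon=h$. Since $c_0\le B$,

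$$\epsilon\|y_\epsilon\|^2+\mathcal E(y_\epsilon)=\langle h,y_\epsilon\rangle\le B .$$

So $(I-Q)y_\epsilon\to h$ as $\epsilon\to0$, and $y_\epsilon(Z_1)-y_\epsilon(Z_0)$ is bounded in $L^2$. By the Banach–Saks theorem, the Cesàro means $u_j$ along some sequence $\epsilon\to0$ satisfy $\mathcal E(u_l-u_j)\to0$ as $j,l\to\infty$. They also satisfy $(I-Q)u_j\to h$.

Apply (5) to $u_l-u_j$ and let $l\to\infty$. For $u=u_j$ with $j$ large, the residual $e=h-(I-Q)u$ satisfies $|\langle\varphi,e\rangle|\le\delta\sqrt{\mathcal E(\varphi)}$ for all $\varphi$.

Let $v$ solve $v/N+(I-Q)v=e$. Then $\|v\|^2/N+\mathcal E(v)\le\delta\sqrt{\mathcal E(v)}$, so $\mathcal E(v)\le\delta^2$ and $\|v\|\le\delta\sqrt N/2$. Write

$$\sum_{k=0}^{N-1}e(Z_k)=\frac1N\sum_{k=0}^{N-1}v(Z_k)+v(Z_0)-v(Z_N)+\sum_{k=1}^N\big(v(Z_k)-Qv(Z_{k-1})\big).$$

The terms of the last sum are orthogonal, with second moments at most $2\mathcal E(v)$. Therefore

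$$\Big\|\sum_{k=0}^{N-1}e(Z_k)\Big\|\le3\|v\|+\delta\sqrt{2N}\le3\delta\sqrt N .\tag{6}$$

Define the stationary martingale differences

$$D_k=F_{kn}-F_{(k-1)n}-h(Z_{k-1})+u(Z_k)-Qu(Z_{k-1}).$$

They satisfy

$$F_{Nn}-\sum_{k=1}^ND_k=\sum_{k=0}^{N-1}e(Z_k)+u(Z_0)-u(Z_N).\tag{7}$$

Also $\mathrm E(D_k\mid\text{all sites})=0$, because every state has law $\pi$ given the sites.

*Step 3: finitely many digits.* Extend $(Z_k,\xi_k)$ to a stationary sequence indexed by $\mathbb Z$. With $Z,Z'$ as in Definition 1,

$$\mathrm E\operatorname{Var}(\arctan Z_{0,i}\mid\xi_{-m+1},\dots,\xi_0)=\tfrac12\mathrm E(\arctan Z_{m,i}-\arctan Z'_{m,i})^2\to0 .$$

So $Z_k$, and hence $D_k$, is almost surely a function of $(\xi_j)_{j\le k}$.

Let $\chi_k$ be the conditional expectation of $D_k$ given the sites and the first $m$ digits in $\xi_{k-m+1},\dots,\xi_k$. It takes finitely many values. By martingale convergence, $\|D_k-\chi_k\|\le\delta$ for large $m$.

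Averaging $\chi_k$ over $\xi_k$, or over all digits, gives zero by the corresponding property of $D_k$. In particular the $D_k-\chi_k$ are martingale differences, so a sum of $N$ of them has norm at most $\delta\sqrt N$. Combine this with (6) and (7). The first $m-1$ terms and an incomplete last sweep have bounded norm. ∎

**LEMMA 6** *Let $\theta_r$ be the probability that a row of stage $r$ is rejected. If the rule is forgetful, $\theta_r\to0$ and $\operatorname{Var}(\hat f)=O(1/T)$, then $\operatorname{Var}(\hat{\hat f})/\operatorname{Var}(\hat f)\to0$.*

**PROOF** Fix $\delta$, take $m$ and $\chi$ from Lemma 5, and put $N=\lfloor T/n\rfloor$. By Lemma 3, Lemma 5 applies to the input actually used by either chain.

Let $\mathcal B$ be the set of blocks in those arrays of stages $r\ge m$ that are completed by sweep $N$. Call $k$ *good* if the sweeps $k-m+1,\dots,k$ lie in the row part of one block of $\mathcal B$. The array in progress has length $o(N)$, and $(m+\lceil\sqrt r\rceil)/r\to0$. So only $o(N)$ indices are not good. By orthogonality their $\chi_k$ sum to a variable of norm $o(\sqrt N)$.

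The good terms of a block $b$ of stage $r=r(b)$ sum to $h_r(\tilde A_b)$. Here $\tilde A_b$ is the row actually used, and $h_r=\sum_{k=m}^r\chi_k$ is regarded as a function of a row. Since $h_r$ is a sum of bounded martingale differences, Azuma's inequality gives $\mathrm Eh_r^2\le Cr$ and $\mathrm Eh_r^4\le Cr^2$, where $C$ depends only on $\chi$.

By the proof of Lemma 3, the variables $h_r(\tilde A_b)-h_r(A_b)$ are martingale differences in $b$. Each vanishes on acceptance, so by Cauchy–Schwarz its second moment is at most $C'r\sqrt{\theta_r}$. Their sum over $\mathcal B$ therefore has second moment $o(N)$. The same holds for $Y$.

It remains to bound $\sum_{b\in\mathcal B}\big(h_r(A_b)+h_r(A_b')\big)$. As $q=r\ge m$, the function $h_r$ has an expansion (4), and $c_0=0$ because $h_r$ has mean zero given the sites. By Lemma 2(d) and (2), one mirrored pair contributes a second moment of at most $2(M_r/r)Cr=2CM_r$. It spans more than $rM_r$ sweeps. Different pairs give independent centred contributions, so the total is $o(N)$.

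Hence $\limsup T^{-1/2}\|F_T(X)+F_T(Y)\|\le8\delta$ for every $\delta$, which means $\operatorname{Var}(\hat{\hat f})=o(1/T)$. Lemma 4(a) gives $\operatorname{Var}(\hat f)\ge\gamma_0/(2T)$. ∎

### A.3 Proof of Theorem 1

Let $\mathcal X$ consist of $X^0$ and all spare rows and tails of $X$, and define $\mathcal Y$ likewise. Then $\mathcal X$, $\mathcal Y$ and the collection of mirrored pairs are independent.

Under either check, the state at the end of a block is the one that the spare row would have produced. By induction, the states of $X$ at all block ends are functions of $\mathcal X$ alone. The path within block $b$ is then a function of $\mathcal X$ and $A_b$. So for real $z_1,\dots,z_T$ there are square integrable functions $H_b$ with

$$\sum_tz_tf(X^t)=\sum_bH_b(\mathcal X,A_b),\qquad\sum_tz_tf(Y^t)=\sum_bH_b(\mathcal Y,A'_b).$$

Here $H_b=0$ for blocks that begin after time $T$. Put $h_b(a)=\mathrm EH_b(\mathcal X,a)$. Averaging over the independent, identically distributed $\mathcal X$ and $\mathcal Y$ gives

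$$\sum_{s,t}z_sz_t\beta(s,t)=\operatorname{Cov}\Big(\sum_bh_b(A_b),\sum_bh_b(A_b')\Big).$$

The right side is a sum over independent mirrored pairs, and each term is non-positive by Lemma 2(c). This proves (i). Part (ii) follows from Lemma 4(b).

For (iii), by Lemma 6 it suffices to show $\theta_r\to0$. For the reset check this holds because the tails grow in length.

For the pilot check, the block starts from a state with law $\pi$, independent of $A_b,A_b^*,\tau_b$. After the two rows, the pair of states has law $\int\pi(dx)\,Q^r(x,\cdot)\otimes Q^r(x,\cdot)$. By (3) this tends to $\pi\otimes\pi$ in total variation. The two states then receive the same input for $\lceil\sqrt r\rceil$ sweeps. Since the rule is coalescing, they meet with probability tending to one. ∎

### A.4 Proof of Theorem 2

For (i), let $f$ first be bounded, and condition on all sites and permutations. Average $f(X^s)$ and $f(Y^t)$ over the starting states and the uniform numbers in the tails, which are independent between the chains. The results are non-decreasing in the uniform numbers of the rows. By Lemma 2(b) the conditional covariance is non-positive.

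Both conditional means equal $\mathrm E_\pi f$, so $\beta(s,t)\le0$. Truncation extends this to $f\in L^2(\pi)$, and Lemma 4(b) gives (1). Part (ii) is Lemma 6 with $\theta_r=0$. ∎

### A.5 Proof of Theorem 3

Until the last step, the constants $C,c>0$ depend only on $d$ and $\alpha$, and may change from line to line.

Index the updates by $v=(i,k)\in\Lambda\times\mathbb Z$, for site and sweep, with the maximum distance. Extend the input of each chain to all sweeps by independent numbers. By Step 3 of Lemma 5, each stationary chain may be taken to be a function of its own input. Put

$$\Gamma_v=\frac1n\sum_{t\text{ in sweep }k}f_i(X^t)-\mathrm E_\pi f_i,$$

and define $\Gamma_v'$ from $Y$. Then

$$\operatorname{Var}(\hat{\hat f})=\frac1{4N^2}\Big\|\sum_{v:\,1\le k\le N}(\Gamma_v+\Gamma'_v)\Big\|^2 .\tag{8}$$

*Localization.* Let $\Gamma_v^R$ be the conditional expectation of $\Gamma_v$ given the first $R$ digits of the numbers within distance $R$ of $v$. In particular $\Gamma_v^0=0$. Resample all other digits to obtain a second stationary chain. Let $\delta_j$ be the largest probability that the two chains produce different spins at an update within distance $j$ of $v$.

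Changing the neighbour $i'$ moves the inversion threshold at site $i$ by at most $\tanh|J_{ii'}|$. Two uniform numbers that share $R$ digits fall on different sides of a given threshold with probability at most $2^{-R}$. An update reads only spins produced at distance one from it. Hence $\delta_j\le2^{-R}+\alpha\delta_{j+1}$ for $j\le R$, and

$$\delta_1\le\frac{2^{-R}}{1-\alpha}+\alpha^R .$$

The variable $\Gamma_v$ is bounded by $2$ and depends on at most $2(2d+1)$ spins, all produced within distance one of $v$. Its mean squared change under the resampling equals $2\|\Gamma_v-\Gamma_v^R\|^2$. Thus $\|\Gamma_v-\Gamma_v^R\|\le Ce^{-cR}$.

The centred variables $\Gamma_v^{j+1}-\Gamma_v^j$ are independent for two indices more than $2j+2$ apart. Summing over $j\ge R$, we get for every finite index set $V$ and every $R\ge0$

$$\Big\|\sum_{v\in V}(\Gamma_v-\Gamma_v^R)\Big\|\le C|V|^{1/2}\sum_{j\ge R}(4j+5)^{(d+1)/2}e^{-cj}\le C|V|^{1/2}e^{-cR}.\tag{9}$$

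Together with the case $R=0$, this gives

$$\Big\|\sum_{v\in V}\Gamma_v^R\Big\|\le C|V|^{1/2}.\tag{10}$$

*The arrays.* Let $R\ge0$ be the largest integer with $2^{R(4R+1)^{d+1}}\le N^{1/4}$. Then $R\ge c(\log N)^{1/(d+2)}-1$.

Use one mirrored pair with $L=M=\lfloor\sqrt N\rfloor$, $q=R$ and no tails. The remaining sweeps, at most $2\sqrt N$ in number, receive independent input. Let $C_\ell$ consist of the earlier signs whose updates are within distance $2R$ of the update of sign $\ell$. Then $K\le N^{1/4}$.

Call $v=(i,k)$ *interior* if the sweeps $k-R,\dots,k+R$ lie in one row. At most $2n(R+1)\sqrt N$ indices in (8) are not interior. The sum of $\Gamma_v^R$ over the interior indices of a row is a function $h$ of that row, the same for all rows. By (10), $\mathrm Eh^2\le CnL$.

Expand each $\Gamma_v^R$ in products of signs. There is no constant term, and the signs in one product are within distance $2R$ of each other. Grouping the products by their last sign shows that $h$ has the form required in Lemma 2(d). So the interior terms $\Gamma_v^R$ of both chains together have second moment at most

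$$2\sqrt{KM}\,CnL\le CnN^{7/8}.$$

Apply (10) to the other indices and (9) to the localization error. Then (8) gives

$$\operatorname{Var}(\hat{\hat f})\le\frac{Cn}N\Big(e^{-cR}+(R+1)N^{-1/2}+N^{-1/8}\Big)\le\frac{Cn}N\exp\big(-c(\log N)^{1/(d+2)}\big).$$

*The single chain.* We have $\omega\le2(2d+1)$ and $\gamma_0\ge\kappa n$. Lemma 4(a) yields

$$\operatorname{Var}(\hat f)\ge\frac{\gamma_0^2}{\gamma_0+2Nn\omega^2}\ge\frac{\kappa^2}{\kappa+8(2d+1)^2}\cdot\frac nN .$$

Dividing the two bounds proves the theorem. ∎

### A.6 Proof of Theorem 4

(i) As FGR observe, the normal innovations cancel in $X^t+Y^t$. An update replaces one component of this sum by $-\varrho$ times the other. So $\mathrm E|X^t+Y^t|^2$ is multiplied by $(1+\varrho^2)/2$ at each step. As $f$ is Lipschitz,

$$\sum_t\|f(Y^t)-f(-X^t)\|<\infty .\tag{11}$$

The difference of two chains with the same input contracts in the same way. Hence every Lipschitz function $g$ has geometrically decaying autocovariances and a finite asymptotic variance $\sigma^2(g)$.

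Up to a constant, $f=f_e+f_o$ with $f_e=(|x_1|+|x_2|)/2$ and $f_o=(x_1+x_2)/2$. The law of the path is invariant under $x\mapsto-x$, so these two parts are uncorrelated at all lags. By (11),

$$\lim_T\frac{\operatorname{Var}(\hat{\hat f})}{\operatorname{Var}(\hat f)}=\frac{2\sigma^2(f_e)}{\sigma^2(f_e)+\sigma^2(f_o)},\qquad\lim_t\beta(t,t)=\operatorname{Var}f_e-\operatorname{Var}f_o .$$

Put $\lambda=(1-\varrho)/2$. Then $\operatorname{Var}f_o=\lambda$ and $\frac12(P_1+P_2)f_o=\lambda f_o$. So $\sigma^2(f_o)=\lambda(1+\lambda)/(1-\lambda)\to0$ as $\varrho\uparrow1$. On the other hand, Lemma 4(a) gives $\sigma^2(f_e)\ge\operatorname{Var}f_e$, which tends to $\operatorname{Var}|X_1|>0$.

(ii) Let $\nu_t$ be the number of chains in state $1$ at time $t$. Its conditional mean given the past is $kp$, so the $\nu_t$ are uncorrelated. Since $\nu_t^2\ge\nu_t$, we have $\operatorname{Var}\sum_{t=1}^T\nu_t\ge Tkp(1-kp)$. The corresponding sum for one chain of length $kT$ has variance $Tkp(1-p)$. ∎
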